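# Optimal rates of Lipschitz approximation for coercive Lagrangians that are Hölder continuous in time

Claude

*Autonomous unpublished manuscript*

**MSC:** 49N60, 49J45

**Keywords:** Lavrentiev phenomenon, Regularity of minimizers, Du Bois-Reymond condition, Radial convexity, Calibration

**Abstract.** Consider a one-dimensional integral functional whose Lagrangian $\Lambda$ is Borel, bounded on bounded sets, bounded below by $|v|^p$ with $p>1$, and $\gamma$-Hölder in time relative to $1+\Lambda$, with $0<\gamma<1$. This time dependence is covered by Condition (S$^+$), used by Bettiol, De Marco and Mariconda to exclude the Lavrentiev phenomenon. We determine how much more than the absence of a gap can be proved in this class. Let $q=(p-\gamma)/(1-\gamma)$. A minimizer has speed greater than $K$ on a set of measure $o(K^{-q})$. Restricting the problem to $K$-Lipschitz arcs raises the infimum by $o(K^{-\gamma(q-1)})$, and by $o(K^{-\gamma q})$ under radial convexity. None of these three estimates can be improved by any prescribed factor tending to zero. The examples come from a characterization of the concave increasing arcs, smooth except for an infinite initial slope, that can be minimizers. They also show that the Du Bois-Reymond subgradient may blow up arbitrarily fast along a minimizer, even for a smooth, strictly convex Lagrangian.

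## 1. Introduction

Consider the energy
$$F(y)=\int_0^1\Lambda(s,y(s),y'(s))\,ds$$
on absolutely continuous arcs with one or two prescribed endpoints. Let $m$ be its infimum, and let $m_K$ be its infimum under the further constraint $|y'|\le K$. The Lavrentiev phenomenon is absent exactly when $m_K\to m$.

Superlinear, locally bounded, autonomous Lagrangians have Lipschitz minimizers [6,8]. This extends to Lagrangians satisfying Condition (S), a Lipschitz condition in time [4]. The reason is that the Du Bois-Reymond (DBR) subgradient, which in the smooth case is
$$P(s,y,v)=\Lambda(s,y,v)-v\cdot\nabla_v\Lambda(s,y,v),\tag{1.1}$$
is then absolutely continuous along minimizers. Under radial convexity there are even equi-Lipschitz minimizing sequences [13], so that $m_K=m$ for large $K$.

Bettiol, De Marco and Mariconda [3] bound $P$ without reference to minimizers. Together with [14], their bounds give $m_K\to m$ under a weaker Condition (S$^+$), which allows a Hölder exponent $\gamma<1$ in time. It is natural to ask how much of the stronger conclusions survives when (S) is replaced by (S$^+$).

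We answer this question for Lagrangians that are bounded on bounded sets, satisfy $\Lambda\ge|v|^p$ with $p>1$, and have a Hölder constant in time controlled by $1+\Lambda$. Set
$$q:=\frac{p-\gamma}{1-\gamma},\qquad\text{so that}\qquad q-p=\gamma(q-1)=\frac{\gamma(p-1)}{1-\gamma}.\tag{1.2}$$
Theorem 3.2 gives the following estimates, and Theorem 5.1 shows that each is optimal.

| Quantity | Optimal estimate |
|---|---|
| Measure of the set where a minimizer has speed $>K$ | $o(K^{-q})$ |
| $m_K-m$, with radial convexity | $o(K^{-\gamma q})$ |
| $m_K-m$, without radial convexity | $o(K^{-\gamma(q-1)})$ |

Thus radial convexity, the structural hypothesis behind the DBR subdifferential of [3], is worth exactly a factor $K^{-\gamma}$. By contrast, no estimate of $P$ along minimizers survives (Corollary 5.3).

The main result is Theorem 4.2. It concerns concave increasing arcs that are smooth except for an infinite initial slope. We give a necessary and sufficient condition for such an arc to be a minimizer in our class. When the condition holds, the Lagrangian can be taken of class $C^\infty$, with $\Lambda_{vv}>0$ and
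$$|\Lambda(s',y,v)-\Lambda(s,y,v)|\le|s'-s|^\gamma\qquad\text{for all }s,s',y,v.$$

Singular minimizers for smooth, strictly convex Lagrangians go back to Ball and Mizel [2]. Prescribed singularities were produced by Davie [9] and by Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7], and we borrow from these works the use of calibrations. We also penalize the distance from a prescribed graph, as Gratwick and Preiss [12] and Gratwick [11] do for continuous Lagrangians. The new difficulty is that the modulus of continuity in time must be uniform in the velocity, up to the exact threshold.

Our upper bounds are a quantitative form of the reparametrization method of [1,5,13,14]. Higher integrability is classical when $\Lambda$ also has $p$-growth from above [10], which we do not assume. To our knowledge, neither the exponent $q$ nor the optimal rates for $m_K-m$ have been identified before.

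Section 2 fixes the assumptions and Section 3 proves the upper bounds. Section 4 contains the construction, from which the lower bounds are deduced in Section 5.

## 2. Notation and assumptions

### 2.1. Notation

We write $I=[0,1]$, $|E|$ for the Lebesgue measure of $E$, and $\mathbf 1$ for characteristic functions. Given a set $\Delta\subseteq\mathbb R^n$ and a cone $\mathcal V\subseteq\mathbb R^n$, an absolutely continuous arc $y:I\to\Delta$ is *admissible* if $y'\in\mathcal V$ a.e. and $y$ takes a prescribed value at $0$, and possibly also at $1$. We set
$$m=\inf\{F(y): y\text{ admissible}\},\qquad m_K=\inf\{F(y): y\text{ admissible},\ |y'|\le K\text{ a.e.}\},$$
and we always suppose that $m<+\infty$.

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,+\infty[$ such that $\omega(0)=0$ and $\omega(\delta)/\delta\to+\infty$ as $\delta\to0$.

### 2.2. Basic assumptions

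We fix $p>1$ and a modulus $\omega$.

**Basic Assumptions.**

- **(A1)** $\Lambda:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is Borel and bounded on bounded sets.
- **(A2)** $\Lambda(s,y,v)\ge|v|^p$.
- **(S$_\omega$)** For every bounded set $\mathcal K\subset\mathbb R^n$ there are $A\ge0$ and a function $\eta:I\to\mathbb R$ of bounded variation such that, for $s,s'\in I$, $y\in\mathcal K$ and $v\in\mathbb R^n$,
$$|\Lambda(s',y,v)-\Lambda(s,y,v)|\le A\,\omega(|s'-s|)\,(1+\Lambda(s,y,v))+|\eta(s')-\eta(s)|.$$

We call $\Lambda$ *radially convex* if $0<r\mapsto\Lambda(s,y,rv)$ is convex for all $(s,y,v)$. This is assumed only where stated.

**Remark 2.1.** For $\omega(\delta)=\delta^\gamma$, Condition (S$_\omega$) implies Condition (S$^+$) of [3], with functions $h,g$ of the form given in [3, Example 5.4].

### 2.3. Regular Lagrangians

The examples will be built from a much smaller class.

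**Definition 2.2.** A Lagrangian $\Lambda\in C^\infty(I\times\mathbb R\times\mathbb R)$ is *$(p,\omega)$-regular* if $\Lambda_{vv}>0$ everywhere and
$$\Lambda(s,y,v)\ge|v|^p,\qquad|\Lambda(s',y,v)-\Lambda(s,y,v)|\le\omega(|s'-s|)\qquad\text{for all }s,s',y,v.\tag{2.1}$$

Such a Lagrangian is radially convex and satisfies the Basic Assumptions.

## 3. Upper bounds

In this section $\Lambda$ satisfies the Basic Assumptions.

### 3.1. A comparison lemma

Put $c_0=m+1$, and let $\mathcal Y$ be the set of admissible arcs with $F(y)\le c_0$. These arcs satisfy $\|y'\|_1\le c_0$, so they take values in a fixed ball $\mathcal K$. We fix the corresponding $A$ and $\eta$, and we let $M(r)$ be a bound for $\Lambda$ on $I\times\mathcal K\times\{|v|\le r\}$. For $N\ge1$ and $1\le k\le N$, set
$$I_k=\Big[\frac{k-1}N,\frac kN\Big],\qquad e_k(y)=\int_{I_k}\big(1+\Lambda(s,y,y')\big)\,ds.$$

**Lemma 3.1.** *For every $N\geq 1$ there are constants $K_N,C_N\ge1$ with the following property. Let $y\in\mathcal Y$, $K\ge K_N$, and let $E\subseteq\{|y'|>K\}$ be measurable. Consider either of the cases*

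1. *$r=1$ and $g_E=\int_E\Lambda(s,y,y')\,ds$;*
2. *$\Lambda$ is radially convex, $r=K$ and $g_E=0$.*

*Put $d_k=r^{-1}\int_{E\cap I_k}|y'|\,ds$ and $d=\sum_kd_k$. Then there is an admissible arc $\bar y$ with*
$$F(\bar y)\le F(y)-g_E+C_Nd+A\sum_{k=1}^Ne_k(y)\,\omega(d_k).\tag{3.1}$$
*If $E=\{|y'|>K\}$, then $|\bar y'|\le K$ a.e.*

**Proof.** Let $\lambda=2Nc_0$. By Chebyshev's inequality, each set $I_k\cap\{|y'|\le\lambda\}$ has measure at least $1/(2N)$. Choose $K_N\ge2\lambda$ with $c_0K_N^{1-p}\le1/(4N)$. By (A2), $d\le1/(4N)$. Hence there are sets $\Sigma_k\subseteq I_k\cap\{|y'|\le\lambda\}$ with
$$|\Sigma_k|=2\int_{E\cap I_k}\Big(\frac{|y'|}r-1\Big)ds\le2d_k.$$

Define $\varphi(0)=0$, with $\varphi'=|y'|/r$ on $E$, $\varphi'=1/2$ on $\Sigma=\bigcup_k\Sigma_k$, and $\varphi'=1$ elsewhere. Then $\varphi$ maps each $I_k$ onto itself, $|\varphi(s)-s|\le d_k$ on $I_k$, and $\varphi^{-1}$ is increasing and Lipschitz. The arc $\bar y=y\circ\varphi^{-1}$ is admissible, satisfies the last assertion of the lemma, and has energy
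$$F(\bar y)=\int_0^1\Lambda\Big(\varphi,y,\frac{y'}{\varphi'}\Big)\varphi'\,ds.$$

The contribution of $\Sigma$ is at most $M(2\lambda)d$. In Case 1, the contribution of $E$ is at most $M(1)d$. In Case 2 we use convexity between the speeds $1$ and $|y'|$. Since $(r-1)/(|y'|-1)\le r/|y'|$ on $E$, we have there
$$\Lambda\Big(\varphi,y,\frac{y'}{\varphi'}\Big)\varphi'\le\Lambda(\varphi,y,y')+M(1)\frac{|y'|}r.$$

It remains to replace $\Lambda(\varphi(s),y,y')$ by $\Lambda(s,y,y')$ wherever it occurs. By (S$_\omega$), this costs at most
$$A\sum_ke_k(y)\omega(d_k)+\int_0^1|\eta(\varphi(s))-\eta(s)|\,ds.$$
The last integral is at most $2d\operatorname{Var}(\eta)$, because $|\varphi(s)-s|\le d$. Since $\Lambda\ge0$, (3.1) follows. □

### 3.2. Integrability and rates

**Theorem 3.2.** *Suppose that the Basic Assumptions hold with $\omega(\delta)=\delta^\gamma$, $0<\gamma<1$, and let $q$ be given by (1.2). Then, as $K\to+\infty$:*

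1. *every minimizer $y_*$ satisfies $|\{|y_*'|>K\}|=o(K^{-q})$;*
2. *$m_K-m=o(K^{-\gamma(q-1)})$;*
3. *if $\Lambda$ is radially convex, $m_K-m=o(K^{-\gamma q})$.*

*Claims 2 and 3 do not require a minimizer to exist.*

**Proof.** Let $(y_i)\subset\mathcal Y$ be a minimizing sequence. For Claim 1 we take $y_i=y_*$. Set
$$\Theta(K)=\limsup_i\int_{\{|y_i'|>K\}}\Lambda(s,y_i,y_i')\,ds,\qquad\alpha_N=\limsup_i\max_ke_k(y_i).$$
Apply Case 1 of Lemma 3.1 to $y_i$ with $E=\{|y_i'|>K\}$. By (A2), $\limsup_id\le K^{1-p}\Theta(K)$. By Hölder's inequality,
$$\sum_ke_kd_k^\gamma\le\Big(\sum_ke_k\Big)^{1-\gamma}\Big(\sum_ke_kd_k\Big)^\gamma\le(1+c_0)^{1-\gamma}\big(\max_ke_k\big)^\gamma d^\gamma.$$
Since $F(\bar y_i)\ge m$, we obtain
$$\Theta(K)\le C_NK^{1-p}\Theta(K)+C\alpha_N^\gamma\big(K^{1-p}\Theta(K)\big)^\gamma,$$
where $C$ does not depend on $N$. For large $K$ the first term can be absorbed, so
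$$\limsup_{K\to+\infty}K^{q-p}\Theta(K)\le(2C\alpha_N^\gamma)^{1/(1-\gamma)}.\tag{3.2}$$

In particular $\Theta(K)\to0$. Since $\alpha_N\le(1+M(K))/N+\Theta(K)$ for every $K$, it follows that $\alpha_N\to0$. Returning to (3.2), we get
$$\Theta(K)=o(K^{p-q}).$$
Claim 1 now follows from (A2).

Finally, Lemma 3.1 with $N=1$ gives
$$m_K-m\le C(D+D^\gamma),\qquad D=r^{-1}K^{1-p}\Theta(K).$$
Taking $r=1$ proves Claim 2, and taking $r=K$ proves Claim 3. □

## 4. Prescribing a singular minimizer

From now on $n=1$ and $\Delta=\mathcal V=\mathbb R$.

### 4.1. The main result

**Definition 4.1** (*Speed profiles*). A *profile* is a smooth nonincreasing function $\rho$ on $]0,+\infty[$ with $\rho(0^+)=+\infty$ and $\rho_0:=\inf\rho>0$. We set
$$t(y)=\int_0^y\frac{dx}{\rho(x)},$$
and we denote by $y_\rho$ the restriction of $t^{-1}$ to $I$.

Thus $y_\rho$ is concave and increasing, $y_\rho(0)=0$, and $y_\rho'=\rho(y_\rho)$. It reaches the level $y$ at time $t(y)\le y/\rho(y)$.

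**Theorem 4.2.** *Let $p>1$, let $\omega$ be a modulus and let $\rho$ be a profile. The following are equivalent.*

*(a) For some Lagrangian satisfying the Basic Assumptions, $y_\rho$ has finite energy and is a minimizer among the arcs with the same two endpoints.*

*(b) As $y\to0^+$,*
$$\int_0^y\rho(x)^{p-1}\,dx=o(\omega(y)).\tag{4.1}$$

*(c) For some $(p,\omega)$-regular Lagrangian, $y_\rho$ is the unique minimizer among all absolutely continuous arcs $z$ with $z(0)=0$.*

The implication (b)⇒(c) is contained in the following quantitative statement.

**Proposition 4.3.** *Let $\rho$ be a profile satisfying (4.1), and let $g:\,]0,1]\to\mathbb R$ be continuous. Let $\nu$ be a measure on $]0,1]$ with a smooth nonnegative density such that*
$$\int\min\{\delta,b\}\,d\nu(b)=o(\omega(\delta))\qquad\text{as }\delta\to0.\tag{4.2}$$
*Then there are a Lagrangian as in Theorem 4.2(c) and $c_*>0$ such that:*

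1. *$P(s,y_\rho(s),y_\rho'(s))\le-g(s)$ for all small $s>0$;*
2. *if $0<c\le c_*$, $c/\rho(c)\le\delta\le c$, and $z$ is an arc with $z(0)=0$ that does not reach the level $c$ before time $t(c)+\delta$, then*
$$F(z)-F(y_\rho)\ge\frac12\int_{\delta/6}^{\delta/3}b\,d\nu(b).$$

**Proof of Theorem 4.2.** Clearly (c) implies (a). Proposition 4.3 with $\nu=0$ and $g=0$ shows that (b) implies (c).

Assume (a) and fix $N$. For small $y$, the interval $E=\,]0,t(y)[$ lies in $I_1\cap\{y_\rho'>K_N\}$. Case 1 of Lemma 3.1, with $d=d_1=y$, gives
$$\int_0^y\rho^{p-1}\,dx=\int_E(y_\rho')^p\,ds\le C_Ny+A\,e_1(y_\rho)\,\omega(y).$$
Divide by $\omega(y)$, let $y\to0$, and then let $N\to+\infty$. Since $e_1(y_\rho)\to0$, we obtain (b). □

### 4.2. Construction of the Lagrangian

We first describe the idea. A competitor can save energy by crossing $[0,b]$ more slowly than $y_\rho$, but it then arrives late. An autonomous term makes it expensive to recover this delay. Any remaining delay is charged on an interval $J_j$ that is very far from $0$ compared with $b$. This separation of scales lets the time-dependent charge have modulus $\omega$.

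Let $\rho,g,\nu$ be as in Proposition 4.3.

**Auxiliary functions.** Fix smooth functions on $\mathbb R$ as follows.

- $\psi$ is convex, $\psi(x)=0$ for $x\le-1$, and $\psi(x)=x$ for $x\ge1$. Hence $\psi(x)\ge x^+$.
- $w$ is odd, $0\le w'\le1$, $w(x)=x$ on $[-1,1]$, and $w=2$ on $[3,+\infty[$. Hence $|w|\le2$ and $w(x)\ge\min\{x,1\}$.
- $Z=0$ on $]-\infty,0]$, $Z''>0$ on $]0,+\infty[$, and $Z(x)-(2x)^p$ is bounded below for $x\ge0$.
- $\chi$ has support in $]-1,1[$ and equals $1$ near $0$.

Put $\theta=\min\{1,Z(\rho_0/2)\}$ and, for $y>0$, $\kappa(y,v)=v\,\chi(v-\rho(y))$.

Choose disjoint intervals $J_j=[x_j,2x_j]$, $j\ge1$, with $x_j\downarrow0$ and
$$2x_1\le\min\{1,\rho_0/2\},\qquad\rho(2x_j)\ge2j+2.\tag{4.3}$$
Let $\beta_j\ge0$ be smooth, supported in $J_j$, with integral $1$. Set $H_j(y)=\int_y^{+\infty}\beta_j$.

**Two background terms.** Take nonnegative functions $\pi_i\in C_c^\infty(]0,+\infty[)$ with no common zero in $]0,+\infty[$, and define
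$$R(y,v)=Z(\rho_0-v)+Z(v-\rho(y))+\sum_{i\ge1}a_i\Big[\pi_i(y)(v-\rho(y))^2+Z(x_i-y)Z(i-v)\Big].$$
Here and below, terms involving $\rho(y)$ or $t(y)$ are taken to be zero for $y\le0$. The second term is smooth because $\rho(0^+)=+\infty$. The numbers $a_i>0$ are chosen so small that the series converges locally uniformly with all its derivatives.

Then $R$ is smooth and nonnegative, $R_{vv}>0$, and
$$R(y,v)=0\iff y>0\text{ and }v=\rho(y).\tag{4.4}$$
On $J_j\times\mathbb R$, the function $R$ dominates a positive multiple of $(v-\rho(y))^2$, and $R_{vv}$ is bounded away from zero. Hence there are constants $D_j\ge1$ with
$$\beta_j|\kappa|\le D_j,\qquad\beta_j|\kappa_{vv}|\le D_jR_{vv},\qquad\beta_j|\kappa-v|\le D_jR.\tag{4.5}$$

We also fix a smooth function $V\ge0$ on $I\times\mathbb R$ that vanishes exactly on the graph of $y_\rho$ and satisfies $|V_s|\le\omega(1)/2$. A series of small multiples of bump functions provides one.

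**Decomposition into scales.** On $]0,1]$ consider the positive measure
$$d\sigma(b)=-2^{p+1}(\rho^{p-1})'(b)\,db+d\nu(b).$$
By (4.1) and (4.2),
$$G(\delta):=\int\min\{\delta,b\}\,d\sigma(b)=\int_0^\delta\sigma(]y,1])\,dy=o(\omega(\delta)).$$
We can therefore choose a strictly decreasing sequence $\ell_j\to0$ such that
$$6\ell_j\le\frac{x_j}{\rho(x_j)},\qquad\rho(\ell_j)^{p-1}\ge j+\max_{[t(x_j),1]}g,\tag{4.6}$$
$$jD_jG(\ell_j)\le\theta\,2^{-j-4},\qquad8jD_jG(\delta)\le\omega(\delta)\quad\text{for }0<\delta\le\ell_j.\tag{4.7}$$

Let $\zeta_j$ be smooth and nonincreasing, equal to $1$ on $]-\infty,\ell_{j+1}]$ and to $0$ on $[\ell_j,+\infty[$. Set $\sigma_j=(\zeta_j-\zeta_{j+1})\sigma$. This is a finite positive measure with a smooth density supported in $[\ell_{j+2},\ell_j]$, and
$$\sum_{j\le N}\sigma_j=\sigma\ \text{ on }[\ell_{N+1},\ell_2],\qquad\int b\,d\sigma_j(b)\le G(\ell_j).\tag{4.8}$$

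The compact set
$$Q_j=\{(s,y)\in I\times[\ell_{j+2},2x_j]:\ |s-t(y)|\ge\ell_{j+2}\}$$
does not meet the graph of $y_\rho$. Choose $0<\varepsilon_j\le\ell_{j+2}/4$ so small that the smooth, compactly supported function $h_j(y)=2j\varepsilon_j\,\sigma_j(]0,y[)\,H_j(y)$ satisfies
$$\|h_j\|_{C^j}\le\theta\,2^{-j-4},\qquad h_j\le2^{-j}V\ \text{ on }Q_j.\tag{4.9}$$

Put $M_j(x)=\varepsilon_j\psi(x/\varepsilon_j+2)-2\varepsilon_j$. This convex function equals $x$ for $x\ge-\varepsilon_j$, equals $-2\varepsilon_j$ for $x\le-1/2$, and satisfies
$$M_j(x)\ge\max\{x,-2\varepsilon_j\}.\tag{4.10}$$

**The Lagrangian.** For $b\in[\ell_{j+2},\ell_j]$ define
$$
\begin{aligned}
L_{j,b}(s,y,v)={}&\mathbf 1_{\{y<b\}}\,\psi(v-j)+\mathbf 1_{\{y>b\}}\,jH_j(y)\,M_j\Big(\frac v{\rho(y)}-1\Big)\\
&+jb\,\beta_j(y)\,\kappa(y,v)\,w\Big(\frac{s-t(y)}b\Big).
\end{aligned}
$$
Let $A_j$, $B_j$ and $W_j$ be the integrals of these three terms with respect to $d\sigma_j(b)$. In particular,
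$$A_j=\sigma_j(]y,1])\,\psi(v-j),\qquad B_j=j\,\sigma_j(]0,y[)\,H_j(y)\,M_j\Big(\frac v{\rho(y)}-1\Big).$$
All three functions are smooth. Finally, for a constant $C_*$, set
$$\Lambda=C_*+R+V+\sum_{j\ge1}(A_j+B_j+W_j).\tag{4.11}$$

**Lemma 4.4.** *If $C_*$ is large enough, $\Lambda$ is $(p,\omega)$-regular.*

**Proof.** *Smoothness.* If $|v|\le j-1$, then (4.3) gives $A_j=W_j=0$ and $B_j=-h_j$. By (4.9), the series in (4.11) converges locally uniformly with all its derivatives.

*Convexity.* The functions $A_j$ and $B_j$ are convex in $v$. By (4.5), (4.7) and (4.8),
$$|(W_j)_{vv}|\le2jD_jG(\ell_j)R_{vv}\le2^{-j-3}R_{vv}.$$
Hence $\Lambda_{vv}\ge\frac78R_{vv}>0$.

*Dependence on time.* Let $\delta=|s'-s|$. Since $|w(x')-w(x)|\le\min\{|x'-x|,4\}$,
$$|W_j(s',y,v)-W_j(s,y,v)|\le4jD_j\int\min\{\delta,b\}\,d\sigma_j\le4jD_jG(\min\{\delta,\ell_j\})\le\frac{\omega(\delta)}2.$$
For each $y$, at most one $W_j$ is nonzero. The term $V$ changes by at most $\delta\omega(1)/2\le\omega(\delta)/2$. The other terms are autonomous.

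*Coercivity.* We have $A_j\ge0$, $B_j\ge-h_j$ and $|W_j|\le\theta2^{-j-3}$. Therefore
$$\sum_j(B_j+W_j)\ge-\frac{3\theta}{16},\tag{4.12}$$
and it suffices to bound $R+\sum_jA_j-|v|^p$ from below.

For $v\le0$ the term $Z(\rho_0-v)$ gives such a bound. For $y>0$ and $v\ge2\rho(y)$, so does the term $Z(v-\rho(y))$. The range $0\le v\le2\rho(\ell_2)$ is bounded and needs no argument.

In the remaining case $v>2\rho(\ell_2)$, and either $y\le0$ or $\rho(y)>v/2$. Put $N=\lfloor v/2\rfloor$ and $\bar y=\max\{y,\ell_{N+1}\}$. Then $\bar y\le\ell_2$ and, by (4.3), $\rho(\bar y)\ge v/2$. Since $\psi(v-j)\ge v/2$ for $j\le N$, (4.8) gives
$$\sum_jA_j\ge\frac v2\,\sigma(]\bar y,\ell_2])\ge2v^p-2^p\rho(\ell_2)^{p-1}v.$$
The right-hand side is at least $v^p$ minus a constant. □

### 4.3. Proof of Proposition 4.3

*Step 1. The energy of $y_\rho$.* Along $y_\rho$, the terms $R,V,B_j,W_j$ vanish. Moreover $\psi(y_\rho'-j)=y_\rho'-j$ as long as $y_\rho\le\ell_j$. Hence
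$$F(y_\rho)=C_*+\sum_j\int\big(b-jt(b)\big)\,d\sigma_j(b)\le C_*+\frac\theta{16}.\tag{4.13}$$

Let $z$ be absolutely continuous with $z(0)=0$ and $F(z)<+\infty$. If $z(1)\le\rho_0/2$, Jensen's inequality gives $\int_0^1Z(\rho_0-z')\,ds\ge\theta$. By (4.12) and (4.13),
$$F(z)-F(y_\rho)\ge\frac{3\theta}4.\tag{4.14}$$
In Steps 2 and 3 we suppose that $z(1)>\rho_0/2$. For $0<c\le x_1$, we denote by $\tau_c$ the first time at which $z=c$.

*Step 2. A calibration.* Define
$$\widetilde L_{j,b}=L_{j,b}+2j\varepsilon_j\mathbf 1_{\{y>b\}}H_j(y)\mathbf 1_{Q_j}(s,y)+2jbD_jR(y,v).$$
By (4.7)–(4.9), the added terms, integrated against $\sigma_j$ and summed over $j$, amount to at most $V+R/8$. Thus
$$\Lambda\ge C_*+\frac12R+\sum_j\int\widetilde L_{j,b}\,d\sigma_j(b).\tag{4.15}$$
The negative parts of the $\widetilde L_{j,b}$ have total integral at most $3\theta/16$, as in (4.12). We may therefore exchange the sum and the integrals when we integrate (4.15) along $z$.

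Fix $j$ and $b\in[\ell_{j+2},\ell_j]$, and consider the absolutely continuous function
$$U(s)=jb\,H_j(z(s))\,w\Big(\frac{s-t(\max\{z(s),b\})}b\Big).$$
We claim that
$$\widetilde L_{j,b}(s,z(s),z'(s))\ge-U'(s)\qquad\text{for a.e. }s.\tag{4.16}$$

Almost everywhere on $\{z\le b\}$, both $H_j(z)$ and $\max\{z,b\}$ have zero derivative. There $U'\ge0$ and $\widetilde L_{j,b}\ge0$, so (4.16) holds.

On $\{z>b\}$, write $\xi=(s-t(z))/b$ and $x=z'/\rho(z)-1$. Then
$$-U'=jb\,\beta_j(z)\,z'\,w(\xi)+jH_j(z)\,w'(\xi)\,x,$$
and consequently
$$L_{j,b}+U'=jH_j(z)\big[M_j(x)-w'(\xi)x\big]+jb\,\beta_j(z)\,w(\xi)\big[\kappa(z,z')-z'\big].$$
By (4.5), the last term is at least $-2jbD_jR$. By (4.10), the first bracket is at least $-2\varepsilon_j(1-w'(\xi))$. If $H_j(z)(1-w'(\xi))\ne0$, then $z\le2x_j$ and $|s-t(z)|>b$, so $(s,z)\in Q_j$. This proves (4.16).

Since $z(1)>2x_j$, we have $U(1)=0$. Integrating (4.16) from $\tau_c$ to $1$ yields
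$$\int_{\tau_c}^1\widetilde L_{j,b}(s,z,z')\,ds\ge jb\,w\Big(\frac{\tau_c-t(c)}b\Big)\qquad\text{for }b\le c\le x_j.\tag{4.17}$$

*Step 3. Minimality and uniqueness.* Before time $\tau_b$ we have $\widetilde L_{j,b}\ge(z'-j)^+$. Combining this with (4.17) for $c=b$, we get
$$\int_0^1\widetilde L_{j,b}(s,z,z')\,ds\ge(b-j\tau_b)^++j\min\{\tau_b-t(b),b\}\ge b-jt(b).\tag{4.18}$$
For the last inequality, use $(b-j\tau_b)^+\ge b-j\tau_b$ if $\tau_b-t(b)\le b$, and $jb\ge b$ otherwise. By (4.13) and (4.15),
$$F(z)\ge F(y_\rho)+\frac12\int_0^1R(z,z')\,ds.$$
Together with (4.14), this shows that $y_\rho$ is a minimizer.

If $F(z)=F(y_\rho)$, then (4.4) gives $z>0$ and $z'=\rho(z)$ a.e. Thus $z$ is increasing and $(t\circ z)'=1$ a.e. on $]0,1]$, so $z=y_\rho$.

*Step 4. Proof of Claim 2.* Take $c_*=\ell_2$, and let $c,\delta,z$ be as in the claim. The asserted lower bound is at most $G(\ell_2)/2\le\theta/2$. By (4.14) we may again suppose that $z(1)>\rho_0/2$.

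Let $b\in[\delta/6,\delta/3]\cap[\ell_{j+2},\ell_j]$. By (4.6),
$$\frac c{\rho(c)}\le\delta\le6\ell_j\le\frac{x_j}{\rho(x_j)}.$$
Since $y/\rho(y)$ is strictly increasing, $b<c\le x_j$. Also $\tau_c-t(c)\ge\delta\ge3b$, so the right-hand side of (4.17) equals $2jb$.

Before time $\tau_c$ we have $\beta_j(z)=0$, and hence $\widetilde L_{j,b}\ge-2j\varepsilon_j\ge-jb/2$. For these values of $b$, (4.18) therefore improves to
$$\int_0^1\widetilde L_{j,b}(s,z,z')\,ds\ge\frac32jb\ge b-jt(b)+\frac b2.$$
We use (4.18) for all other values of $b$. Since $\sum_j\sigma_j=\sigma\ge\nu$ on $]0,\ell_2]$, Claim 2 follows from (4.13) and (4.15).

*Step 5. Proof of Claim 1.* Let $s>0$ and $y=y_\rho(s)$. At $(s,y,\rho(y))$, the terms $R,V,W_j$ vanish together with their $v$-derivatives. Computing (1.1) for the remaining terms gives
$$P(s,y,\rho(y))=C_*-\sum_ii\,\sigma_i(]0,1])\,H_i(y).$$
If $x_{j+1}\le y\le x_j$, then $H_i(y)=1$ for $i\le j$. By (4.8) and (4.6),
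$$P(s,y,\rho(y))\le C_*-\sigma([\ell_{j+1},\ell_2])\le C_*+2^{p+1}\rho(\ell_2)^{p-1}-(j+1)-g(s).$$
For large $j$ this is at most $-g(s)$. □

## 5. Optimality

### 5.1. Lower bounds for the integrability and the rates

**Theorem 5.1.** *Let $p>1$, $0<\gamma<1$ and $\omega(\delta)=\delta^\gamma$. Let $\epsilon(K)>0$ tend to $0$ as $K\to+\infty$.*

1. *There is a $(p,\omega)$-regular Lagrangian with a unique minimizer $y_*$ such that, for all large $K$,*
$$|\{y_*'>K\}|\ge\epsilon(K)K^{-q},\qquad m_K-m\ge\epsilon(K)K^{-\gamma q}.$$
2. *There is a $C^\infty$ Lagrangian satisfying (2.1), not required to be radially convex, with the same unique minimizer and such that, for all large $K$,*
$$m_K-m\ge\epsilon(K)K^{-\gamma(q-1)}.$$

*Both claims hold for the boundary condition $y(0)=0$, and also for the conditions $y(0)=0$, $y(1)=y_*(1)$.*

**Proof.** It suffices to treat the condition $y(0)=0$. Adding $y(1)=y_*(1)$ leaves $m$ unchanged and cannot decrease $m_K$.

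*The profile.* Choose a smooth nonincreasing function $\lambda$ on $[1,+\infty[$, tending to $0$, with
$$K^{-1/2}\le\lambda(K)\le1,\qquad\epsilon(K)=o\big(\lambda(4K)^3\big).\tag{5.1}$$
The function $Y(K)=\lambda(K)K^{1-q}$ has negative derivative. Let $\rho\ge2$ be a profile that coincides with $Y^{-1}$ near $0$. For large $K$, the layer-cake formula and (1.2) give
$$
\begin{aligned}
\int_0^{Y(K)}\rho^{p-1}\,dx&=K^{p-1}Y(K)+(p-1)\int_K^{+\infty}r^{p-2}Y(r)\,dr\\
&\le C\lambda(K)K^{p-q}=C\lambda(K)^{1-\gamma}\,Y(K)^\gamma.
\end{aligned}
$$
Hence (4.1) holds.

Put $y_*=y_\rho$ and $a=1-2^{1-q}$. Since $Y(K)-Y(2K)\ge aY(K)$,
$$|\{y_*'>K\}|\ge\int_{Y(2K)}^{Y(K)}\frac{dx}{\rho(x)}\ge\frac a2\,\lambda(K)K^{-q}.$$
By (5.1), this gives the first estimate in Claim 1.

*The measure $\nu$.* For large $K$ set
$$c_K=Y(2K),\qquad\delta_K=\frac{c_K}{\rho(c_K)}=\lambda(2K)(2K)^{-q}.$$
Let $\vartheta$ be a smooth, positive, nondecreasing function on $]0,1]$ with $\vartheta(\delta_K/6)=\lambda(2K)$ for large $K$. Take $d\nu=b^{\gamma-2}\vartheta(b)\,db$. Since $\vartheta(0^+)=0$, dominated convergence gives
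$$\int\min\{\delta,b\}\,d\nu(b)=\delta^\gamma\int_0^{1/\delta}\min\{1,x\}\,x^{\gamma-2}\vartheta(\delta x)\,dx=o(\delta^\gamma).$$

Let $\Lambda$ be given by Proposition 4.3. Suppose that $K$ is large, $\delta_K\le\delta\le c_K$, and $z$ starts at $0$ and does not reach $c_K$ before time $t(c_K)+\delta$. Then
$$F(z)-F(y_*)\ge\frac1{12}\lambda(2K)\,\delta^\gamma.\tag{5.2}$$

*Proof of Claim 1.* A $K$-Lipschitz arc starting at $0$ cannot reach $c_K$ before time
$$\frac{c_K}K=2\delta_K\ge t(c_K)+\delta_K.$$
By (5.2),
$$m_K-m\ge\frac1{12}\lambda(2K)^{1+\gamma}(2K)^{-\gamma q},$$
and (5.1) concludes the proof of Claim 1.

*Proof of Claim 2.* We make the intermediate speeds expensive. Let $f$ be smooth and nondecreasing, equal to $0$ on $]-\infty,1/2]$ and to $1$ on $[1,+\infty[$. Define
$$\Gamma(y,v)=y^{\gamma-1}\,v\,f\big(v\lambda(\rho(y))\big)\,f\Big(3-\frac{4v}{\rho(y)}\Big)\qquad\text{for }y>0,$$
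and $\Gamma=0$ for $y\le0$. This function vanishes near every point of $\{y=0\}$, so it is smooth. It is nonnegative and vanishes when $v=\rho(y)$. Hence $\Lambda+\Gamma$ satisfies (2.1) and has the same unique minimizer and the same minimum as $\Lambda$.

Let $z$ be $K$-Lipschitz with $z(0)=0$. Write $c=c_K$ and $\delta=ac\lambda(4K)/4$. By (5.1), $\delta_K\le\delta\le c$ for large $K$. If $z$ does not reach $c$ before time $t(c)+\delta$, then (5.2) applies.

Otherwise $z$ first reaches $c$ at a time $\tau<t(c)+\delta\le2\delta$. The set $S=\{s<\tau:z(s)>Y(4K)\}$ satisfies
$$\int_Sz'\,ds=c-Y(4K)\ge ac.$$
The part of $S$ where $z'<1/\lambda(4K)$ contributes at most $2\delta/\lambda(4K)=ac/2$ to this integral. On the rest of $S$, since $2K\le\rho(z)\le4K$, we have $z'\lambda(\rho(z))\ge1$ and $z'\le\rho(z)/2$. There $\Gamma(z,z')\ge c^{\gamma-1}z'$, so
$$\int_0^1\Gamma(z,z')\,ds\ge\frac a2\,c^\gamma.$$

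In both cases, the energy of $z$ for $\Lambda+\Gamma$ exceeds the minimum by at least a fixed positive multiple of $\lambda(4K)^3K^{-\gamma(q-1)}$. Claim 2 follows from (5.1). □

**Example 5.2** (*Power functions*). Let $\omega(\delta)=\delta^\gamma$ and $0<\alpha<1$. The arc $s^\alpha$ corresponds to a profile equal to $\alpha y^{1-1/\alpha}$ on $]0,1]$. By Theorem 4.2, it is a minimizer for some $(p,\omega)$-regular Lagrangian if and only if
$$\alpha>\frac{p-1}{p-\gamma}=1-\frac1q.$$

For instance, take $p=2$ and $\gamma=1/2$, so that $q=3$. The arc $s^\alpha$ belongs to $W^{1,2}$ for every $\alpha>1/2$, but it can be a minimizer exactly when $\alpha>2/3$. The optimal rate for $m_K-m$ is $o(K^{-3/2})$ with radial convexity and $o(K^{-1})$ without it.

### 5.2. The DBR subgradient along a minimizer

**Corollary 5.3.** *Let $p>1$, let $\omega$ be any modulus in the sense of Section 2.1, and let $g:\,]0,1]\to\mathbb R$ be continuous. There is a $(p,\omega)$-regular Lagrangian whose unique minimizer $y_*$ with $y_*(0)=0$ is not Lipschitz and satisfies*
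$$P(s,y_*(s),y_*'(s))\le-g(s)\qquad\text{for all small }s>0.$$

**Proof.** The function $\Omega(y)=\sqrt{y\,\omega(y)}$ is concave, $\Omega(y)=o(\omega(y))$, and $\Omega(y)/y\to+\infty$ as $y\to0$. Its right derivative $\Omega'_+$ is therefore nonincreasing and tends to $+\infty$ at $0$. Choose a profile with $\rho^{p-1}\le\Omega'_+$ near $0$. Then (4.1) holds, and Proposition 4.3 with $\nu=0$ applies. □

**Remark 5.4.** Take $\omega(\delta)=\delta^\gamma$ and $g(s)=e^{1/s}$. The resulting Lagrangian satisfies Condition (S$^+$) of [3] with $h\equiv1$ and no bounded variation term, and Theorem 3.2 shows that it has no Lavrentiev gap. Yet its DBR subgradient along the minimizer belongs to no space $L^r(I)$, $r>0$. The upper bound for $P$ in [3, Theorem 4.3(i)] thus has no lower counterpart along minimizers under (S$^+$), even in integral form.
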